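# THE SPECTRUM AND RANK OF TWO-LAYER RELU NETWORKS TRAINED BY SGD WITH WEIGHT DECAY ON GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compute the limiting singular value distribution of the hidden layer of a two-layer ReLU network trained by mini-batch SGD with weight decay. The layer is fully-connected, or convolutional with $N$ disjoint patches, and both layers may be trained. We assume fresh isotropic Gaussian inputs, labels that depend on finitely many input directions, a smooth Lipschitz loss, and outgoing weights initialized at finitely many values. The width, the input dimension and $M=NB/(2\mu\lambda)$ grow proportionally, where $B$ is the batch size, $\mu$ the learning rate and $\lambda$ the weight decay. Training lasts any fixed multiple of $1/(\mu\lambda)$ steps, which is long enough to overwrite the initialization. The limit is determined by an explicit Hamilton–Jacobi equation. For the logistic loss with outgoing weights frozen at $\pm1$ and a bounded noise level, we deduce that after a long enough run the relative distance to rank $R$ is within constant factors of $e^{-R/M}$, for all $R$ up to a fixed fraction of the full rank. In this setting the known upper bound on the rank is therefore attained, including its leading constant.

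## 1 INTRODUCTION

Networks trained with a smaller batch, a larger learning rate or stronger weight decay tend to have weight matrices of lower rank. Anonymous (n.d.) documented this and proved a rank bound that applies when mini-batch gradients are nearly zero. The same paper showed that weight decay generally prevents SGD from converging. A later version (Galanti et al., 2022) used the fact that weight decay forgets old updates: at relative accuracy $\theta$, the rank is at most $M\log(2/\theta)$, where $M=NB/(2\mu\lambda)$.

An upper bound that grows with $B$ does not show that the rank grows with $B$. To settle this one needs the singular values themselves, at times when training has replaced the whole initial matrix. The difficulty is feedback. Each update depends on the current matrix through the ReLU gates, and a number of updates proportional to the dimension must be followed.

We solve this problem for two-layer networks on high-dimensional Gaussian inputs. Under the assumptions of Sec. 2, our contributions are as follows.

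- In Thm. 1 we determine the limiting spectrum of the hidden layer throughout training. The algorithm is plain SGD, with no injected noise and no diffusion approximation.
- In Thm. 2 we show that the rank at accuracy $\theta$ is $M\log(1/\theta)+O(M)$ until it reaches a fixed fraction of the full rank. This holds for the logistic loss and every label distribution in our class, provided the noise level is bounded and the outgoing weights neither vanish nor blow up.
- In Thm. 3 we identify the stationary spectrum whenever a finite system of order parameters converges. In Sec. 4 we verify this convergence for the linear loss with frozen outgoing weights and sign-symmetric labels. There, on random labels, SGD noise alone puts about 79% of the squared norm into two singular values.

### 1.1 RELATED WORK

Low-rank bias has been proved for minimum-norm deep ReLU networks (Timor et al., 2023) and for SGD on regularized linear networks (Wang & Jacot, 2024). Chen et al. (2023) and Liang et al. (2026) study the merging of neurons under noisy training. Mousavi-Hosseini et al. (2023) show that, with Gaussian inputs and enough weight decay, the first layer approaches the subspace on which the labels depend. The closest result to ours is the upper bound of Galanti et al. (2022), which holds for general architectures. We reuse their argument for the upper half of Thm. 2.

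Martin & Mahoney (2021) observed that trained spectra depart from the Marchenko–Pastur law in a way that depends on the batch size. Rigorous results at proportional width treat a single large step (Ba et al., 2022; Moniri et al., 2024) or training that leaves the bulk unchanged (Wang et al., 2023). Erba et al. (2025) treat minimizers of quadratic networks, and Aarts et al. (2025) model the dynamics by Dyson Brownian motion. We know of no earlier derivation of the bulk spectrum of a ReLU layer after SGD has overwritten it.

Several ingredients come from elsewhere. The order parameter equations are of the type introduced by Saad & Solla (1995); see also Veiga et al. (2022) and Ben Arous et al. (2022). Splitting a nonlinearity into a linear part and noise is standard for random weights (Pennington & Worah, 2017; Louart et al., 2018). Driver et al. (2022) use Hamilton–Jacobi equations for log-determinants, and Mourrat (2020) uses such equations on the positive semidefinite cone. Linear relatives of our law are the spectrum of exponentially weighted covariance matrices (Pafka et al., 2004) and the matrix Kesten recursion (Gautié et al., 2021).

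## 2 PROBLEM SETUP

An input $x=(x^1,\dots,x^N)$ consists of $N$ independent patches $x^p\sim\mathcal N(0,I_d)$. The case $N=1$ is a fully-connected layer. Let $\xi^p$ be the first $d_0$ coordinates of $x^p$. The conditional law of the label $y$ given $x$ depends only on $(\xi^1,\dots,\xi^N)$. It does not change with $d$, and is otherwise arbitrary.

**Optimization.** We run SGD with learning rate $\mu$ and batch size $B$ on the loss plus $\lambda$ times the squared norm of the trained weights. Every step uses fresh samples. Put $\varepsilon=2\mu\lambda$ and $M=NB/\varepsilon$. Thus $M$ is the number of patches seen while old weights shrink by a factor $e$. Step $t$ corresponds to time $\tau=\varepsilon t$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1(W)\ge s_2(W)\ge\cdots$ for singular values. The ReLU is $\sigma$, with $\sigma'(z)=\mathbf 1\{z>0\}$, and $\Phi$ is the standard normal distribution function. "With high probability" means with probability tending to one as $d\to\infty$.

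### 2.1 ARCHITECTURES

**Network.** The hidden layer has $G$ groups of $n$ neurons. Neuron $j$ has incoming weights $w_j\in\mathbb R^d$ and outgoing weights $a_j\in\mathbb R^o$. The matrix $W\in\mathbb R^{Gn\times d}$ has rows $w_j$. The network computes
$$h^p=\frac1n\sum_j a_j\,\sigma(w_j\cdot x^p),\qquad p\in[N].$$
The loss $\ell(h,y)$ has derivatives of orders one to three in $h=(h^1,\dots,h^N)$ that are bounded uniformly in $y$. Examples are the logistic and cross-entropy losses applied to $\sum_ph^p$.

**Initialization.** The entries of $W_0$ are independent $\mathcal N(0,1/d)$. The initial value of $a_j$ is a fixed vector that depends only on the group of $j$. The balanced $\pm1$ initialization has $G=2$.

**Scaling.** We let $d\to\infty$ with $B,N,G,o,d_0$ and the positive numbers
$$\alpha=\frac nd,\qquad q=\frac Md,\qquad \gamma=\frac{\mu d}{nB}$$
fixed. So $\mu$ is constant and $\lambda$ is of order $1/d$. With $\delta^p=-\nabla_{h^p}\ell$, one step is
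$$w_j\leftarrow(1-\varepsilon)w_j+\frac\gamma d\sum (a_j\cdot\delta^p)\,\sigma'(w_j\cdot x^p)\,x^p,\qquad a_j\leftarrow(1-\varepsilon)a_j+\frac\gamma d\sum\sigma(w_j\cdot x^p)\,\delta^p. \tag{1}$$
The sums run over the $NB$ patches in the batch. We also allow the $a_j$ to be frozen.

Only $O(d)$ samples are used by any fixed time. The results therefore also hold for batches drawn from an i.i.d. training set of size $\gg d^2$, since with high probability no sample is drawn twice.

## 3 THEORETICAL RESULTS

We first describe a few macroscopic quantities that drive the spectrum. Let $\bar w_k$ and $\bar a_k$ be the means of $w_j$ and $a_j$ over group $k$, and let $e_j=w_j-\bar w_k$ for $j$ in that group. The *order parameters* are $\bar a_k$, the vector $m_k$ of the first $d_0$ coordinates of $\bar w_k$, the products $c_{kl}=\bar w_k\cdot\bar w_l$, and the mean $v_k$ of $|e_j|^2$ over group $k$.

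They define a finite-dimensional model of one sample. For $p\in[N]$, let $(\xi^p,\zeta^p_1,\dots,\zeta^p_G)$ be independent centered Gaussian vectors with
$$\operatorname{Cov}(\xi^p)=I,\qquad \mathbb E[\zeta^p_k\xi^p]=m_k,\qquad \mathbb E[\zeta^p_k\zeta^p_l]=c_{kl}.$$
Draw $y$ given $(\xi^p)_p$. Let $\sigma_k,\sigma_k',\sigma_k''$ be the function $\zeta\mapsto\mathbb E_{Z\sim\mathcal N(0,1)}\sigma(\zeta+\sqrt{v_k}Z)$ and its first two derivatives, evaluated at $\zeta_k^p$. In particular $\sigma_k'=\Phi(\zeta^p_k/\sqrt{v_k})$. Compute $\delta^p$ from $h^p=\sum_k\bar a_k\sigma_k$.

From now on we drop the index $p$, and expectations include an average over it. Define
$$g_k=\bar a_k\cdot\delta,\qquad A_k=\gamma g_k\sigma_k'',\qquad D_k=\gamma^2g_k^2\big(\sigma_k'(1-\sigma_k')-v_k\sigma_k''^2\big). \tag{2}$$
The factor in parentheses is the variance of the gate $\sigma'(\zeta_k+\sqrt{v_k}Z)$ left after linear regression on $Z$, so it is positive. Consider the system
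$$\begin{aligned}
\dot m_k&=-m_k+\gamma q\,\mathbb E[g_k\sigma_k'\xi],\qquad\quad \dot{\bar a}_k=-\bar a_k+\gamma q\,\mathbb E[\sigma_k\delta],\\
\dot c_{kl}&=-2c_{kl}+\gamma q\,\mathbb E[g_k\sigma_k'\zeta_l+g_l\sigma_l'\zeta_k]+\gamma^2q\,\mathbb E[g_kg_l\sigma_k'\sigma_l'],\\
\dot v_k&=\big(-2+q\,\mathbb E[2A_k+A_k^2]\big)v_k+q\,\mathbb E D_k,
\end{aligned}\tag{3}$$
started from $m_k=0$, $c=0$, $v_k=1$ and the initial outgoing weights. If these are frozen, set $\dot{\bar a}_k=0$.

**Lemma 1.** *System (3) has a unique global solution, and $v_k(\tau)\ge e^{-(2+q)\tau}$. The order parameters of SGD converge to it in probability, uniformly on bounded time intervals. Moreover, $s_i(W)^2/n$ converges to the $i$-th eigenvalue of $c(\tau)$ for $i\le G$, and $s_{G+1}(W)^2/n\to0$.*

Proofs not given in the main text are in Appendix A.

### 3.1 THE SPECTRUM OF THE HIDDEN LAYER

The log-determinant of $I+W^\top W/u$ does not by itself lead to a closed equation, because one sample moves different groups by different amounts. We close the equation by using a matrix in place of the scalar $1/u$.

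Let $U^k\in\mathbb R^{n\times d}$ have the rows $e_j$ of group $k$. For a $G\times G$ matrix $S\succeq0$, define
$$K_S=\big(S_{kl}\,U^kU^{l\top}\big)_{k,l\in[G]},\qquad F_t(S)=\frac1d\log\det(I+K_S),$$
with the weights taken at step $t$.

Let $A$ and $D$ be the diagonal matrices with entries (2), evaluated along (3). For symmetric $P$, put $J=\operatorname{diag}(\alpha-(SP)_{kk})$ and
$$\begin{aligned}H_\tau(S,P)={}&-2\operatorname{tr}(SP)+q\log\det(I-SP)\\&+q\,\mathbb E\log\det\!\big(I+S(I+A)P(I-SP)^{-1}(I+A)+SDJ\big).\end{aligned}\tag{4}$$

Call a function $F$ on the cone $\{S\succeq0\}$ *spectral* if it is Lipschitz, is $C^1$ in the interior, and for each $S$ satisfies $F(zS)=\int\log(1+zx)\,\nu(dx)$ for all $z>0$ and some finite measure $\nu$ on $(0,\infty)$. By analyticity in $z$, such a function is determined by its values near $S=0$. A *solution* of the next equation is required to be jointly $C^1$ for $S\succ0$ and spectral at each time, with a Lipschitz constant that is locally bounded in time.

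**Theorem 1.** *In the setting of Sec. 2, $F_{\lfloor\tau/\varepsilon\rfloor}(S)\to F(\tau,S)$ in probability for all $\tau\ge0$ and $S\succeq0$. The limit is the unique solution of*
$$\partial_\tau F=H_\tau(S,\nabla_SF) \tag{5}$$
*whose initial value is the unique spectral function with gradient $P$ satisfying $P(I-SP)^{-1}=J$.*

*The empirical eigenvalue distribution of $W^\top W$ converges weakly in probability to the law $\nu_\tau$ determined by*
$$\int\log(1+x/u)\,\nu_\tau(dx)=F(\tau,\mathbf 1\mathbf 1^\top/u),\qquad u>0.$$
*The same holds for the submatrix formed by any set of groups, with $S,P,A,D$ restricted to that set.*

For a single group the equation is scalar. Put $S=1/u$ and let
$$r=\int\frac{x}{x+u}\,\nu_\tau(dx)=-u\,\partial_uF.$$
This is the *soft rank* at level $u$, divided by $d$. Equation (5) becomes
$$\partial_\tau F=-2r+q\,\mathbb E\log\Big(1-r+r(1+A)^2+\frac{D(1-r)(\alpha-r)}u\Big). \tag{6}$$
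Weight decay removes log-volume at a rate proportional to the soft rank. Each patch rescales one input direction by $1+A$, which is the feedback through the gates, and adds a fresh component of variance proportional to $D$.

### 3.2 THE SIZE OF THE LOW-RANK BIAS

The quantity $V=\gamma^2q$ sets the squared norm that gradient noise gives to one neuron. We call it the noise level. The next theorem does not assume that (3) converges.

**Theorem 2.** *Let $o=1$, $y\in\{\pm1\}$ and $f=\sum_ph^p$. Let $\ell=\log(1+e^{-yf})$ or $\ell=-yf$. Fix $\Lambda\ge1$ and assume that*

- *$M\le\Lambda\min(n,d)$ and, for the logistic loss, $V\le\Lambda$;*
- *for all large $\tau$, $\max_k|\bar a_k(\tau)|\le\Lambda$ and $|\bar a_1(\tau)|\ge1/\Lambda$. This is automatic if the outgoing weights are frozen at $\pm1$.*

*There is a constant $C$, depending only on $\Lambda,N,G$, with the following property. For every sufficiently large $\tau$, with high probability, $W=W_{\lfloor\tau/\varepsilon\rfloor}$ satisfies*
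$$\frac1C\,e^{-R/M}\le\min_{\operatorname{rank}X\le R}\Big\|\frac W{\|W\|_F}-X\Big\|_F\le C\,e^{-R/M}\qquad\text{for all }R\le\tfrac12\min(n,d).$$

So the rank needed for accuracy $\theta$ is $\frac{NB}{2\mu\lambda}\big(\log\frac1\theta+O(1)\big)$ as long as it stays below $\frac12\min(n,d)$. The constant does not deteriorate when $M$ is a small fraction of the width.

*Proof.* Here $c,C>0$ denote constants depending only on $\Lambda,N,G$, and all estimates are for large $\tau$.

**The scale of the weights.** Let $Q_k=c_{kk}+v_k$. Since $\sigma_k=\zeta_k\sigma_k'+v_k\sigma_k''$, system (3) gives
$$\dot Q_k=-2Q_k+2\gamma q\,\mathbb E[g_k\sigma_k]+V\,\mathbb E[g_k^2\sigma_k']. \tag{7}$$
We have $|g_k|\le\Lambda$, $\mathbb E\sigma_k\le\sqrt{Q_k}$ and $\gamma q\le\sqrt{\Lambda V}$. Hence eventually $Q_k\le CV$.

Now consider group 1 and drop its index. From $2A\ge-2-A^2/2$ and $D\ge0$,
$$\dot v\ge-(2+2q)v+\tfrac V2\,\mathbb E[g^2\sigma'(1-\sigma')].$$
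The event $|\zeta|\le\sqrt v$ has probability at least $c\sqrt{v/V}$, and $\sigma'(1-\sigma')\ge c$ on it.

For the linear loss, $|g|\ge1/\Lambda$. For the logistic loss, $|g|\ge e^{-|f|}/(2\Lambda)$, where $|f|\le\Lambda\sum_{k,p}(|\zeta_k^p|+\sqrt{v_k})$. By Gaussian regression, conditioning on $|\zeta|\le\sqrt v$ does not increase the second moment of any $\zeta_k^p$. So in both cases the conditional mean of $g^2$ is at least $c$. Thus $\dot v\ge-Cv+c\sqrt{Vv}$, and eventually $v\ge cV$.

It follows that $\mathbb EA^2\le C/q$ and that $b=\zeta/\sqrt v$ has variance at most $C$. Also
$$D/\gamma^2=g^2\big(\Phi(b)\Phi(-b)-\Phi'(b)^2\big)\ge c\,g^2e^{-b^2}.$$
Hence $\mathbb E(D/\gamma^2)^{-2\eta}\le C$ for some $\eta\in(0,\frac12]$ depending only on $\Lambda,N,G$.

**Upper bound.** The matrix $W_t-(1-\varepsilon)^iW_{t-i}$ has rank at most $NBi$. Take $i=\lfloor R/(NB)\rfloor$. By Lem. 1, both $\|W_t\|_F^2$ and $\|W_{t-i}\|_F^2$ lie in $[cnV,CnV]$ with high probability. This gives the upper bound.

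**Lower bound.** We apply (6) to group 1. Let $\alpha_0=\min(1,\alpha)$ and $\omega=\log(\gamma^2\alpha/u)$, so that $r=\partial_\omega F$. The right side of (6) is $H=-2r+q\,\mathbb E\log(X+Y)$, where
$$X=(D/\gamma^2)(1-r)(1-r/\alpha)e^\omega,\qquad Y=1-r+r(1+A)^2.$$
Suppose $r\le3\alpha_0/4$. Then $Y\ge1/4$ and $\mathbb EY\le C(1+r/q)$. Differentiating $H$ and using Cauchy–Schwarz,
$$-H_r\le2+\frac{12q}{\alpha_0},\qquad 1-\frac{H_\omega}q=\mathbb E\frac Y{X+Y}\le\mathbb E\Big(\frac YX\Big)^{\eta}\le C\Big(1+\frac rq\Big)^{\eta}e^{-\eta\omega}.$$

By its integral representation, $r$ and its $\omega$-derivatives are jointly continuous. We may therefore differentiate (6) in $\omega$. This shows that $\dot r=H_\omega\ge0$ along any curve with $\dot\omega=-H_r$. Put
$$\Psi=\omega-(2/q+12/\alpha_0)\,r.$$
Since $q\le\Lambda\alpha_0$, there is a constant $\Psi_0$ such that, wherever $\Psi\ge\Psi_0$ and $r\le3\alpha_0/4$,
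$$\dot r\ge q/2,\qquad\dot\Psi\le Ce^{-\eta r/q}.$$

Start at such a point and follow the curve backward in time. The value of $r$ decreases and cannot become negative, so $\Psi$ reaches $\Psi_0$ within time $2/q$. Over this stretch $\Psi$ increases, forward in time, by at most $\int_0^\infty Ce^{-\eta r/q}\,(2/q)\,dr\le C$. Thus $\Psi\le C$ wherever $r\le3\alpha_0/4$. Equivalently, for a constant $C_1$,
$$r\ge\min\{3\alpha_0/4,\ q(\omega-C_1)/2\}.$$

Choose $\omega=2R/M+2+C_1$. Then $r-R/d\ge q/(4\Lambda)$. The matrix $W^1$ of group 1 satisfies
$$\sum_{i>R}s_i(W^1)^2\ge u\Big(\sum_i\frac{s_i(W^1)^2}{s_i(W^1)^2+u}-R\Big).$$
By Thm. 1, the sum on the right is $d(r+o(1))$, uniformly over the compact range of $u$ in use. So the right side is at least $c\,u\,dq\ge c\,nVe^{-2R/M}$. Finally, $s_i(W)\ge s_i(W^1)$ and $\|W\|_F^2\le CnV$. □

### 3.3 THE STATIONARY SPECTRUM OF "SGD NOISE"

The weights keep moving, but their spectrum can settle.

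**Theorem 3.** *In the setting of Sec. 2, suppose that the solution of (3) converges as $\tau\to\infty$ and that every $v_k$ has a positive limit. Then $F(\tau,\cdot)$ converges to the unique spectral function $F_\infty$ with $H_\infty(S,\nabla F_\infty)=0$, and $\nu_\tau$ converges to the corresponding law. For a single group, the limiting soft rank at level $u$ is the unique root $r\in(0,\min(1,\alpha))$ of*
$$r=\frac q2\,\mathbb E\log\Big(1-r+r(1+A)^2+\frac{D(1-r)(\alpha-r)}u\Big). \tag{8}$$

## 4 A SOLVABLE EXAMPLE

Take $N=o=1$, two groups with outgoing weights frozen at $+1$ and $-1$, labels $y\in\{\pm1\}$, and the linear loss $\ell=-yh$. Assume that $(\xi,y)$ and $(-\xi,-y)$ have the same law, as for a halfspace through the origin with random label flips. Let $\beta=\mathbb E[y\xi]$.

**Proposition 1.** *The hypothesis of Thm. 3 holds. Let $\vartheta\in(0,\pi/2)$ be the unique root of*
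$$\frac{1-\cos\vartheta}\vartheta=\frac1{\pi(1+q|\beta|^2)}.$$

*(a) As $d\to\infty$ and then $\tau\to\infty$, the two largest singular values carry a fraction $\cos\vartheta$ of $\|W\|_F^2$.*

*(b) Suppose the labels are fair coins independent of the inputs. Divide the stationary eigenvalues of one group by its limiting $v$. As $q\to\infty$, the soft rank tends to the root in $(0,\min(1,\alpha))$ of*
$$(1-r)(\alpha-r)=u\,r(1+\kappa r),\qquad\kappa=\frac{2\tan(\vartheta/2)}{\vartheta-\tan(\vartheta/2)}.$$

*Proof.* We have $g_1=y$ and $g_2=-y$. The function $\sigma_k'-\frac12$ is odd in $\zeta_k$, and $\sigma_k''$ is even. By the sign symmetry, $m_2=-m_1$, both groups share the same $Q$ and $v$, and
$$\begin{aligned}\dot m_1&=-m_1+\tfrac12\gamma q\beta,&\dot Q&=-2Q+\gamma q\,m_1\cdot\beta+\tfrac V2,\\
\dot v&=-2v+\tfrac V{2\pi}\arccos(1-v/Q),&\dot c_{12}&=-2c_{12}-\gamma q\,m_1\cdot\beta-\tfrac V{2\pi}\arccos(-c_{12}/Q).\end{aligned}$$
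Hence $m_1$ converges and $Q\to V(1+q|\beta|^2)/4$. The last right side has slope at most $-2$ in $c_{12}$ and convergent coefficients, so $c_{12}$ converges.

Write $v/Q=1-\cos\phi$, with $\phi\in(0,\pi/2]$. Then
$$\frac d{d\tau}\frac vQ=2\phi\Big(\frac1{\pi(1+q|\beta|^2)}-\frac{1-\cos\phi}\phi+o(1)\Big).$$
The ratio $(1-\cos\phi)/\phi$ increases from $0$ to $2/\pi$, so $\phi\to\vartheta$. Lem. 1 now gives (a).

In (b), the variables $\sqrt qA$ and $qD/v$ are bounded, their joint law does not depend on $q$, and $A$ is symmetric. A Gaussian integral gives $v\,\mathbb E\sigma''^2=\tan(\vartheta/2)/(2\pi)$. Since $v=V\vartheta/(4\pi)$,
$$q\,\mathbb EA^2=2\tan(\vartheta/2)/\vartheta,\qquad q\,\mathbb ED/v=2-q\,\mathbb EA^2.$$
Replace $u$ by $uv$ in (8) and expand the logarithm to second order:
$$2r=(r-2r^2)\,q\,\mathbb EA^2+(2-q\,\mathbb EA^2)(1-r)(\alpha-r)/u+o(1).$$
Rearranging gives (b). □

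For random labels, $\cos\vartheta\approx0.79$. The population gradient of the loss is zero here, so gradient descent on it would only shrink $W_0$. The two large singular values are created by SGD noise.

Also $\kappa\approx2.16$, whereas the Marchenko–Pastur law corresponds to $\kappa=0$. The feedback through the gates therefore survives in the large-batch limit.

When $\beta\ne0$, the distance to rank two *decreases* as the batch grows, while by Thm. 2 the rank needed for high accuracy grows with the batch. Whether small batches lower the rank thus depends on the accuracy at which rank is measured.

## 5 CONCLUSIONS

For two-layer ReLU networks in the setting of Sec. 2, the spectrum produced by SGD with weight decay can be computed exactly. Under the conditions of Thm. 2, the rank at high accuracy is proportional to the batch size and the number of patches, and inversely proportional to the learning rate and the weight decay.

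The results do not cover deeper trained networks, overlapping patches, anisotropic inputs or repeated passes over a small training set. We take $d\to\infty$ before $\tau\to\infty$, so neurons within a group have no time to specialize. We have proved the convergence hypothesis of Thm. 3 only for the example of Sec. 4. Our results also do not explain ranks far below $M$, as observed in deep networks. Feedback between adjacent wide layers is a natural candidate for that effect.

## REFERENCES

G. Aarts, B. Lucini, and C. Park. Stochastic weight matrix dynamics during learning and Dyson Brownian motion. *Physical Review E*, 2025.

Anonymous. SGD and weight decay provably induce a low-rank bias in neural networks. Manuscript under double-blind review, n.d.

J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.

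G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*, 2022.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

B. Driver, B. Hall, and T. Kemp. The Brown measure of the free multiplicative Brownian motion. *Probability Theory and Related Fields*, 2022.

V. Erba, E. Troiani, L. Zdeborová, and F. Krzakala. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. Preprint, 2025.

T. Galanti, Z. Siegel, A. Gupte, and T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794 (revised version), 2022.

T. Gautié, J.-P. Bouchaud, and P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *Journal of Physics A*, 2021.

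S. Liang, T. Jacobs, and G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.

C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Annals of Applied Probability*, 2018.

C. Martin and M. Mahoney. Implicit self-regularization in deep neural networks: Evidence from random matrix theory and implications for learning. *JMLR*, 2021.

B. Moniri, D. Lee, H. Hassani, and E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. *ICML*, 2024.

J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. *Annals of Applied Probability*, 2020.

A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.

S. Pafka, M. Potters, and I. Kondor. Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization. Preprint, 2004.

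J. Pennington and P. Worah. Nonlinear random matrix theory for deep learning. *NeurIPS*, 2017.

D. Saad and S. Solla. On-line learning in soft committee machines. *Physical Review E*, 1995.

N. Timor, G. Vardi, and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, and L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. *NeurIPS*, 2022.

Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, and T. Chiang. Spectral evolution and invariance in linear-width neural networks. *NeurIPS*, 2023.

Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. *ICLR*, 2024.

## A PROOFS

Fix a horizon $T$. Constants may depend on $T$ and on the fixed parameters, but not on $d$. We write $o_P$ and $O_P$ for orders in probability, and $U$ for the matrix with all the rows $e_j$.

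### A.1 Proof of Lemma 1

**Step 1: bounds on the system.** Since $\delta$ is bounded, (3) and (7) show that $Q_k+|\bar a_k|^2$ grows at most exponentially. Since $2A_k+A_k^2\ge-1$, we have $v_k\ge e^{-(2+q)\tau}$.

Write $\zeta_k=m_k\cdot\xi+Z_k$, with $Z$ independent of $(\xi,y)$. Let $\mathcal K$ be the compact set of order parameters that have $\operatorname{Cov}(Z)\succeq0$ and satisfy these bounds for time $T$, relaxed by a factor two. On $\mathcal K$, the integrands in (3) have polynomially bounded derivatives up to order two in $Z$ and order one in $(m,v,\bar a)$. Gaussian interpolation in $\operatorname{Cov}(Z)$ shows that the right side of (3) is Lipschitz on $\mathcal K$.

**Step 2: neurons in a group stay interchangeable.** Let $\Pi$ project onto the first $d_0$ coordinates. Let $\Delta$ be the maximum of
$$|(w_j-w_{j'})\cdot w_i|,\qquad\big||w_j|^2-|w_{j'}|^2\big|,\qquad|\Pi(w_j-w_{j'})|,\qquad|a_j-a_{j'}|$$
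over $j,j'$ in a common group and all $i\notin\{j,j'\}$. Call a state *regular* if $\Delta\le d^{-2/5}$ and its order parameters lie in $\mathcal K$. Stop the process at the first irregular state.

In a regular state, averaging over $j'$ and $i$ gives
$$e_j\cdot e_i,\quad e_j\cdot\bar w_l,\quad|e_j|^2-v_k,\quad|\Pi e_j|\quad=O(d^{-2/5}) \tag{9}$$
for $j$ in group $k$, all $i\ne j$ and all $l$. In particular $\|U\|^2=O(d^{3/5})$, and $|w_j|$ and $|w_j-w_{j'}|$ are bounded above and below.

Put $z_j=w_j\cdot x^p$ and $b_j=(a_j\cdot\delta^p)\sigma'(z_j)$. The inner products of patches in a batch equal $d$ or $0$, up to errors of order $\sqrt d$ in $L^2$. So by (1), the conditional mean increment of $w_j\cdot w_i$ is
$$\varepsilon\Big(-2w_j\cdot w_i+\gamma q\,\mathbb E[b_jz_i+b_iz_j]+\gamma^2q\,\mathbb E[b_jb_i]+O(d^{-1/2})\Big). \tag{10}$$
Those of $\Pi w_j$ and of a trained $a_j$ are $\varepsilon(-\Pi w_j+\gamma q\,\mathbb E[b_j\xi])$ and $\varepsilon(-a_j+\gamma q\,\mathbb E[\sigma(z_j)\delta])$.

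Fix $j\ne j'$ in one group, and let $\pi$ be the transposition of $j$ and $j'$. Let $O$ be the reflection along $(I-\Pi)(w_j-w_{j'})$. The definition of $\Delta$ gives
$$|Ow_i-w_{\pi(i)}|\le C\Delta\qquad\text{for every }i.$$
For $i\in\{j,j'\}$ this uses $2(w_j-w_{j'})\cdot w_j=|w_j-w_{j'}|^2+|w_j|^2-|w_{j'}|^2$.

Applying $O$ to every patch fixes $\xi$, so it preserves the law of $(x,y)$. It changes $h$, and hence $\delta$, by $O(\Delta)$ in $L^2$. The gates $\sigma'(Ow_i\cdot x^p)$ and $\sigma'(w_{\pi(i)}\cdot x^p)$ differ only on a double wedge of probability $O(\Delta)$. Conditionally on that wedge, linear functions of $x^p$ of bounded norm have bounded moments. Thus each expectation above changes by $O(\Delta)$ when its indices are permuted by $\pi$. Every difference in the definition of $\Delta$ therefore has drift $O(\varepsilon(\Delta+d^{-1/2}))$.

The martingale increments are conditionally sub-exponential with scale $O(1/d)$, and there are $O(d)$ steps. By Bernstein's inequality and a union bound, all the martingale parts stay below $d^{-1/2}\log d$ with high probability. The same bound holds for the initial $\Delta$. Gronwall's inequality gives $\Delta\le Cd^{-1/2}\log d$, up to and including the stopping time.

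**Step 3: the limit.** By (9), for $i\ne j$ the variables $e_j\cdot x^p$ and $e_i\cdot x^p$ are asymptotically independent of each other and of the collection of all $\xi^{p'}$, $\bar w_k\cdot x^{p'}$ and $y$. Their variances are asymptotically those of their groups. Expanding the square gives $h^p-\sum_k\bar a_k\sigma_k\to0$ in $L^2$, where $\zeta_k^p=\bar w_k\cdot x^p$. These limits are uniform over regular states, by compactness of $\mathcal K$.

Averaging (10) over $i\ne j$ now gives the equation for $c_{kl}$, up to $o(1)$. Averaging over $i=j$ gives (7), and hence the equation for $v_k$. The other two drifts give the equations for $m_k$ and $\bar a_k$.

Extend the right side of (3) from $\mathcal K$ to a globally Lipschitz field. By Gronwall's inequality, the order parameters follow the solution of the extended system up to the stopping time. While that solution lies in $\mathcal K$, it satisfies the unrelaxed bounds of Step 1. The process then continues for a further fixed time with high probability, and the solution, as its limit, remains in $\mathcal K$. By iteration, the solution solves (3) on $[0,T]$, and with high probability all states up to time $T$ are regular.

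Finally, the top $G$ squared singular values of $W-U$ are the eigenvalues of $nc$, its rank is at most $G$, and $\|U\|^2=o(n)$. □

### A.2 Linearizing the gates

**Lemma 2.** *Fix a regular state. Let $x\sim\mathcal N(0,I_d)$ and $\zeta_k=\bar w_k\cdot x$. For $j$ in group $k$, define $\psi_j$ by*
$$\sigma'(w_j\cdot x)=\sigma_k'+\sigma_k''\,e_j\cdot x+\psi_j.$$
*Put $\rho_k=\sigma_k'(1-\sigma_k')-v_k\sigma_k''^2$. Then, uniformly over regular states and deterministic matrices $X,Y$ of bounded norm,*
$$\psi^\top X\psi=\sum_k\rho_k\operatorname{tr}X^{kk}+o_P(d),\qquad\psi^\top Yx=o_P(d),$$
*where $X^{kk}$ is the $k$-th diagonal block.*

*Proof.* Replace $\sigma'$ by a Lipschitz function with values in $[0,1]$ that agrees with it outside $[-\eta,\eta]$. Recompute the regression coefficients and the residual variance $\rho_k$ for this function. Both sides of each claim change by $O(\sqrt\eta\,d)$ in $L^1$. So it suffices to treat a Lipschitz gate.

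Obtain $x^\circ$ from $x$ by resampling its component in the span of the $\bar w_k$. Then $x^\circ$ is standard Gaussian and independent of $\zeta$. Moreover $|x-x^\circ|=O_P(1)$ and $|U(x-x^\circ)|=O_P(d^{3/10})$. Replace $x$ by $x^\circ$ while keeping $\zeta$, and rescale each $e_j$ to have norm exactly $\sqrt{v_k}$. This changes $\psi$ by $o_P(\sqrt d)$.

Condition on $\zeta$. Each $\psi_j$ is now a Lipschitz function of $e_j\cdot x^\circ$ with no Hermite components of degree zero or one. Hence $\mathbb E[\psi_jx^\circ]=0$ and $\mathbb E\psi_j^2=\rho_k$. By Mehler's formula and (9), $\mathbb E[\psi_j\psi_i]=O(d^{-4/5})$ for $i\ne j$.

The off-diagonal part of $\mathbb E[\psi\psi^\top]$ thus has Frobenius norm $O(d^{1/5})$. It contributes $O(d^{7/10})$ to $\mathbb E[\psi^\top X\psi]$. Both forms therefore have the claimed means. By the Gaussian Poincaré inequality, their variances are $O((1+\|U\|^2)d)=o(d^2)$. □

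### A.3 A comparison principle

For $P$ in a bounded set and small $S$, the function (4) is smooth, vanishes at $S=0$, and satisfies
$$\frac d{ds}H_\tau(S,P+sI)=\sum_kS_{kk}\big(-2+q\,\mathbb E[2A_k+A_k^2]\big)+O(\|S\|^2). \tag{11}$$

**Lemma 3.** *Let $F$ and $\tilde F$ be solutions of (5) with Hamiltonians $H$ and $\tilde H$ of the form (4), with bounded $A$ and $D$. Suppose their gradients have norm at most $C_0$. Suppose that $-2+q\,\mathbb E[2A_k+A_k^2]\le L'<L$ for all $k$ and all times, where $A$ belongs to $H$.*

*There are $\rho>0$ and a bounded set $\mathcal P$, depending only on these bounds and the fixed parameters, with the following property. Assume $|H-\tilde H|\le e\operatorname{tr}S$ for $\operatorname{tr}S\le\rho$ and $P\in\mathcal P$. Let $b\ge0$ solve $\dot b=Lb+e$. If*
$$F-\tilde F\le b(\tau)\operatorname{tr}S$$
*holds at $\tau=0$, then it holds wherever $\operatorname{tr}S\le\rho\exp(-L_+\tau)$, with $L_+=\max(L,0)$.*

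*Proof.* Let $\mathcal P$ be the ball of radius $(2G+3)C_0$. Choose $\rho<1/3$ so small that (4) is smooth and (11) is at most $L\operatorname{tr}S$ on the relevant set.

Suppose the conclusion fails before some finite time. For small $\eta>0$ and all sufficiently small $\eta'>0$, the function
$$F-\tilde F-b\operatorname{tr}S-\eta\tau+\eta'\log\det S$$
has a positive maximum over the region up to that time. It is attained at some $\tau>0$ and $S\succ0$. Since $\log\det S\le-1$, positivity gives $\eta'\le2C_0\operatorname{tr}S$.

Let $P$ and $\tilde P$ be the gradients there. Varying $S$ at fixed trace, and scaling it down, gives
$$P+\eta'S^{-1}=\tilde P+(b+s)I\qquad\text{for some }s\ge0.$$
Multiplying by $S$ and taking traces gives $b+s\le(2G+2)C_0$. So this matrix lies in $\mathcal P$. Moving along the admissible curve $z\mapsto(\tau-z,\exp(L_+z)S)$ gives
$$\partial_\tau(F-\tilde F)\ge(\dot b+L_+s)\operatorname{tr}S+\eta.$$

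The map $P\mapsto P(I-SP)^{-1}$ is monotone, since its differential is $(I-PS)^{-1}\,dP\,(I-SP)^{-1}$. All other dependence of $H$ on $P$ is through $SP$, which changes by $\eta'I$ when $\eta'S^{-1}$ is added to $P$. Therefore
$$H(S,P)\le H(S,\tilde P+(b+s)I)+C\eta'\le\tilde H(S,\tilde P)+\big(L(b+s)+e\big)\operatorname{tr}S+C\eta'.$$
The last two displays imply $\eta\le C\eta'$, which is false for small $\eta'$. □

### A.4 Proof of Theorem 1

Fix $S\succ0$ and work at regular states. Nothing below changes if $U$ is restricted to a set of groups.

**Step 1: the log-determinant.** Let $\Omega=(I+K_S)^{-1}$. The gradient $P=\nabla F_t(S)$ has entries
$$P_{kl}=\tfrac1d\operatorname{tr}(U^{k\top}\Omega^{kl}U^l).$$
So $P\succeq0$ and $\operatorname{tr}P\le\|U\|_F^2/d\le C$. From $\Omega(I+K_S)=I$ we get $J_{kk}=\frac1d\operatorname{tr}\Omega^{kk}\ge0$.

The linear map $S\mapsto K_S$ preserves positive semidefiniteness. Comparing $S$ with multiples of $I$ shows that the matrices $U^{k\top}\Omega^{kl}U^l$ and $\Omega^{kl}U^l$ have bounded norm. It also shows that the Hessian of $F_t$, namely $S'\mapsto-\frac1d\operatorname{tr}(\Omega K_{S'})^2$, is locally bounded on $\{S\succ0\}$.

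Write $K_S=\mathcal U\mathcal U^\top$, where $\mathcal U$ has blocks $(S^{1/2})_{kl}U^k$. The matrix $I-S^{1/2}PS^{1/2}$ consists of the normalized block traces of $(I+\mathcal U^\top\mathcal U)^{-1}$. By Jensen's inequality, its eigenvalues are at least $(1+\|\mathcal U\|_F^2/d)^{-1}$. So $H$ is bounded and continuous on a compact set containing all the arguments that occur.

The function $\mathcal U\mapsto\log\det(I+\mathcal U\mathcal U^\top)$ is $1$-Lipschitz in the nuclear norm. Adding $bx^\top$ to $U$ therefore changes $F_t(S)$ by at most $C|b||x|/d$. By the Hessian bound, it changes $P$ by $o(1)$ when $|b||x|$ is bounded.

**Step 2: one patch.** A step multiplies $U$ by $1-\varepsilon$, which changes $F_t$ by $-2\varepsilon\operatorname{tr}(SP)+O(\varepsilon^2)$. It then adds $NB$ terms $bx^\top$. Here $x$ is a patch, and $b$ is the vector $\frac\gamma d(a_j\cdot\delta)\sigma'(w_j\cdot x)$, centered within each group. Note that $|b||x|$ is bounded in $L^2$.

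First treat $\delta$ as a fixed vector. By Lem. 2, applied with the projection onto a group's constant vector, the group means of $\psi$ tend to zero. So the $k$-th block of $b$ is
$$b^k=\tfrac\gamma d\,g_k\big(\sigma_k''U^kx+\psi^k\big)$$
up to an error of norm $o_P(d^{-1/2})$.

Let $Z$, $Z_+$ and $Y$ be the block-diagonal $Gn\times G$ matrices whose $k$-th blocks are
$$U^kx/|x|,\qquad U^kx/|x|+|x|\,b^k,\qquad\gamma g_k\psi^k/\sqrt d.$$
The update changes $U$ only in the input direction $x$. Hence it replaces $K_S$ by exactly
$$K_S-ZSZ^\top+Z_+SZ_+^\top.$$
We have $Z_+=Z(I+A)+Y+o_P(1)$. By Lem. 2 and concentration of Gaussian quadratic forms,
$$Z^\top\Omega Z=P+o_P(1),\qquad Z^\top\Omega Y=o_P(1),\qquad Y^\top\Omega Y=DJ+o_P(1).$$
By the matrix determinant lemma, $\det(I+K_S)$ is multiplied by
$$\det\begin{pmatrix}I-SP&-SP(I+A)\\S(I+A)P&I+S(I+A)P(I+A)+SDJ\end{pmatrix}+o_P(1).$$
Taking the Schur complement turns this determinant into the product of the two determinants in (4). That product is bounded away from zero by Step 1.

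**Step 3: one batch.** Fix the values of all the vectors $\delta$ in the batch, and add the patches one at a time. The matrix to which a patch is added is then independent of that patch. It differs from $U$ by $O_P(1)$ in Frobenius norm. So its product with $x$ differs from $Ux$ by $O_P(1)$, and its gradient differs from $P$ by $o_P(1)$. Step 2 thus applies to each patch.

By Step 1, the total change of $\log\det(I+K_S)$ is Lipschitz in the vectors $\delta$, with constant $O_P(1)$. A finite net makes the approximation uniform over their bounded range. We may therefore insert their actual values, which depend on the patches.

The change is bounded in $L^2$, so we may also take conditional expectations. By Sec. A.1, the joint law of $(\delta,\zeta)$ approaches that of the model in Sec. 3. Since $NB/d=\varepsilon q$, the conditional mean of $F_{t+1}(S)-F_t(S)$ is
$$\varepsilon\big(H_{\varepsilon t}(S,\nabla F_t(S))+o(1)\big).$$
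The martingale part has total variance $O(1/d)$. By Doob's inequality,
$$\max_{t\le T/\varepsilon}\Big|F_t(S)-F_0(S)-\varepsilon\sum_{i<t}H_{\varepsilon i}(S,\nabla F_i(S))\Big|\to0\quad\text{in probability.} \tag{12}$$

**Step 4: the initial value.** Centering $W_0$ is a perturbation of bounded rank and of norm $O_P(1)$, so we may use $W_0$ in place of $U$. Let $Z_i$ be the block-diagonal matrix formed from its $i$-th column. Then $K_S=\sum_iZ_iSZ_i^\top$ and $P=\frac1d\sum_iZ_i^\top\Omega Z_i$.

Let $\Omega_i$ be the resolvent with the $i$-th term omitted. It is independent of $Z_i$, so $J_i=Z_i^\top\Omega_iZ_i$ satisfies $J_i-J\to0$ in $L^2$. The Woodbury identity gives $Z_i^\top\Omega Z_i=J_i(I+SJ_i)^{-1}$. Hence
$$P=J(I+SJ)^{-1}+o_P(1).$$
In the limit this is the stated initial equation. For small $S$, its right side is a contraction in $P$ on bounded sets. So it determines at most one spectral function.

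**Step 5: convergence.** From any sequence of dimensions, pass to a subsequence along which, almost surely, the states are eventually regular and (12) and Step 4 hold for a countable dense set of $S$. By Step 1 and Arzelà–Ascoli, further subsequences of the interpolated functions $F_t$ converge locally uniformly. Their gradients also converge on $\{S\succ0\}$.

The measures $\frac1d\sum_i\delta_{\lambda_i(K_S)}$ have bounded mass and bounded first moment. So every limit is spectral at each time. By (12) it solves (5). Lem. 3 with $b=e=0$ shows that any two solutions with this initial value agree near $S=0$, and hence everywhere. This proves convergence of $F_t$.

Finally, $K_S=UU^\top/u$ for $S=\mathbf 1\mathbf 1^\top/u$. The transform $u\mapsto\int\log(1+x/u)\,d\nu$ determines a probability measure on $[0,\infty)$ with finite mean. So the empirical law of $U^\top U$ converges. The law of $W^\top W$ has the same limit, because $W-U$ has rank at most $G$. □

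### A.5 Proof of Theorem 3

The limit of (3) is an equilibrium, so
$$2-q\,\mathbb E[2A_k+A_k^2]=q\,\mathbb ED_k/v_k.$$
If $\mathbb ED_k=0$, then $g_k=0$ and $A_k=0$ almost surely, which contradicts this identity. Hence both sides are positive, and Lem. 3 applies at large times with some $L<0$. The gradients of $F$ are bounded uniformly in time, since $\operatorname{tr}P\le\alpha\sum_kv_k$.

Apply the lemma to $F(\tau_1+\cdot,\cdot)$ and $F(\tau_2+\cdot,\cdot)$, in both orders. The law of $(A,D)$ converges and $H$ vanishes at $S=0$, so we can take $e\to0$ as $\tau_1,\tau_2\to\infty$. For $\operatorname{tr}S\le\rho$ we obtain
$$|F(\tau_1+\tau,S)-F(\tau_2+\tau,S)|\le\big(C\exp(L\tau)+e/|L|\big)\operatorname{tr}S.$$
So $F(\tau,S)$ converges for small $S$.

The bounds of Sec. A.4 make the family $F(\tau,\cdot)$ precompact, with spectral limit points and with gradients converging in the interior. The limit points agree near zero, so there is only one, $F_\infty$. The derivative $\partial_\tau F$ converges to $H_\infty(S,\nabla F_\infty)$, which must be zero because $F$ is bounded in time. Lem. 3, applied to two stationary solutions, gives uniqueness. The laws $\nu_\tau$ have bounded means and their transforms converge, so they converge.

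For one group, the limit satisfies (8) by (6). The value $r=0$ is not a root, since $\mathbb ED>0$. Also $r<\min(1,\alpha)$, because the law puts mass at most $\min(1,\alpha)$ on $(0,\infty)$. It remains to show that the root is unique. The function
$$\mathcal G(r,w)=q\,\mathbb E\log\big(1+r(2A+A^2)+Dw\big)-2r$$
is concave, vanishes at the origin, and is strictly increasing in $w$. Suppose $r_1<r_2$ were two roots, and put $w_i=(1-r_i)(\alpha-r_i)/u$. Then $w_1>w_2$, and
$$0=\mathcal G(r_1,w_1)>\mathcal G\big(r_1,\tfrac{r_1}{r_2}w_2\big)\ge\tfrac{r_1}{r_2}\,\mathcal G(r_2,w_2)=0,$$
a contradiction. □
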